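# Losses on Which Momentum Methods and Gradient Descent Find the Same Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The first authors to train neural networks with momentum reported that gradient descent, with a reduced learning rate, gives the same solutions. Continuous time analysis supports this as the learning rate tends to zero. We ask for which losses it is exactly true, at one fixed choice of learning rates and momentum. We work in the deterministic setting, with a family of methods containing Polyak's Heavy Ball method (HB) and Nesterov's method (NAG).

We give three answers. First, near any critical point of a smooth loss, the two algorithms have the same local basin only when that basin is affine. Second, for analytic losses with nondegenerate critical points, an overdamped momentum method always finds the same solution as gradient descent if and only if every basin of the gradient flow has convex closure. Third, near a manifold of minimizers of an analytic loss, the algorithms agree everywhere or almost nowhere. The compact manifolds on which they can agree are exactly the isoparametric submanifolds of Euclidean space and their focal manifolds. We also compute the mean discrepancy between the two solutions, and show that it points towards flatter minimizers.

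## 1. Introduction

### 1.1 Background and Literature Review

Let $\Phi:\mathbb R^d\to\mathbb R$ be a loss and let $f=-\nabla\Phi$. When $\Phi$ has many minimizers, the training algorithm decides which one is returned. The simplest algorithm is gradient descent,
$$u_{n+1}=u_n+\eta f(u_n),\tag{1}$$
which for $\eta=0$ we interpret as the gradient flow $\dot u=f(u)$. We compare it with the momentum methods, started from rest,
$$u_{n+1}=u_n+\lambda(u_n-u_{n-1})+hf\big(u_n+a(u_n-u_{n-1})\big),\qquad u_{-1}=u_0.\tag{2}$$
Here $a=0$ is HB (Polyak, 1964) and $a=\lambda$ is NAG (Nesterov, 1983).

Kovachki and Stuart (2021) proved that (2), with $\lambda$ fixed, approaches a rescaled gradient flow as $h\to0$, and they described the leading correction by a modified loss. They related this to an observation of Rumelhart et al. (1986): in those authors' experience, removing the momentum and reducing the learning rate left the solutions unchanged. The approximation theory has since been refined by Ghosh et al. (2023), Lyu et al. (2025) and Cattaneo and Shigida (2025). Its error bounds concern small learning rates and finite times, so they do not decide whether two limits are equal.

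The limits have been compared in particular models. For least squares, momentum does not change the solution, because the iterates stay in an affine subspace (Alvarez, 2000; Gunasekar et al., 2018). For diagonal linear networks it does change the solution (Papazov et al., 2024; Lyu et al., 2025). Marcotte et al. (2024) and Yi and You (2026) study which conservation laws of the gradient flow survive momentum or finite steps. In particular, Yi and You show that gradient steps on linear networks conserve only certain subspaces. Such laws are required to hold for all losses on a given architecture and, for discrete methods, for all small steps.

We know of no earlier characterization of the individual losses for which the observation of Rumelhart et al. is correct.

### 1.2 Our Contribution

We fix one loss and one choice of $(h,\lambda,a,\eta)$, in the ranges specified in Section 2.

- We show that confinement to an affine subspace, the mechanism known from least squares, is the only way in which (1) and (2) can share a local basin. The critical point may be degenerate, and the loss need not be generic.
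- For isolated critical points, we show that agreement from every initial point forces the closures of all gradient flow basins to be convex polyhedra. The converse holds when (2) is overdamped.
- For manifolds of minimizers, we prove that agreement is all or nothing, and we classify the compact manifolds on which it occurs.
- We give an explicit measure of sharpness, valid at fixed $h$, whose gradient is the leading term of the mean discrepancy.

The common ingredient is a strict inequality for products of the residual polynomials of (2). It holds even when these oscillate, and it rules out accidental cancellation at every order.

Section 2 contains the local result, and Sections 3 and 4 treat isolated and non-isolated minimizers. Section 5 applies the theory to neural networks and Section 6 concludes. The proofs are in the appendices.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and set $\bar\lambda=(1-\lambda)^{-1}$. The limits of (1) and (2), when they exist, are $\pi_\eta(u_0)$ and $\pi_{\rm m}(u_0)$. For a critical point $p$, let $E_p$ be the sum of the eigenspaces of $D^2\Phi(p)$ with positive eigenvalue. An affine subspace is *invariant* if $f$ is tangent to it. The following assumption is in force throughout.

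**Assumption 1.** *The parameters satisfy $h>0$, $\eta\ge0$, $\lambda\in(0,1)$, $a\ge0$ and $b:=\lambda-a(1-\lambda)>0$.*

HB has $b=\lambda$ and NAG has $b=\lambda^2$. The case $b=0$ has to be excluded, because the points at which (2) evaluates $f$ then solve (1) with $\eta=h\bar\lambda$.

## 2. Local Basins

Subsection 2.1 states the rigidity theorem on which the paper rests, and Subsection 2.2 explains the idea. The proof is in Appendix A.

### 2.1 Main Result

The *local basin* of a critical point $p$, for either algorithm, is the germ at $p$ of the set of initial points whose trajectory stays near $p$ and converges to it exponentially fast. It is a manifold tangent to $E_p$. We call $p$ *straight* if $f$ is tangent to $p+E_p$ near $p$.

Suppose that $D^2\Phi(p)\le LI$, with $L>0$. Set $h_p=h\bar\lambda$ if $D^2\Phi(p)\ge0$, and $h_p=h$ otherwise. We call (2) *overdamped* if
$$(1+a)hL+2\sqrt{bhL}\le1-\lambda.\tag{3}$$
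For HB this reads $hL\le(1-\sqrt\lambda)^2$. In general it implies $h\bar\lambda L<1$. We consider three regimes.

- **(R1)** $h\bar\lambda L<2$ and $\eta\le h_p/2$.
- **(R2)** Condition (3) holds and $\eta\le h_p$. If $\eta=h\bar\lambda$, we also require $\Phi$ to be analytic.
- **(R3)** $\Phi$ is analytic, $(1+2a)hL<2(1+\lambda)$ and $\eta L<2$. In addition $\eta$ avoids a countable set, determined by $h,\lambda,a$ and the spectrum of $D^2\Phi(p)$.

Regime (R1) allows (2) to oscillate. Regime (R2) includes, at minimizers, the matched learning rate $\eta=h\bar\lambda$. The inequalities in (R3) describe the whole region of linear stability.

**Theorem 2.** *Let $\Phi$ be $C^\infty$ near a critical point $p$, and suppose that one of (R1)–(R3) holds. Then (1) and (2) have the same local basin at $p$ if and only if $p$ is straight. In that case both local basins equal $p+E_p$.*

### 2.2 Intuition

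Suppose that $p=0$ lies on a manifold of minimizers, and start at a small $x\in E_p$. To leading order, a coordinate of $x$ with curvature $q$ is multiplied after $n$ steps of (2) by a polynomial $P_n(q)$. Meanwhile the tangential component of $f$ moves the iterate along the manifold. A monomial $x_1\cdots x_k$ in that component produces a total displacement equal to itself times
$$h\bar\lambda\sum_{n\ge0}P_n(q_1)\cdots P_n(q_k)\quad\text{for (2)},\qquad\frac1{q_1+\dots+q_k}\quad\text{for the flow}.$$
For $k=1$ these factors are equal. Lemma 6 shows that for every $k\ge2$ the first is strictly larger, provided $h\bar\lambda L<2$. Momentum therefore amplifies every nonlinear term of the tangential force, and the limits can agree only if there is no such term.

## 3. Isolated Minimizers

We now turn Theorem 2 into a global statement, proved in Appendix B.

### 3.1 Main Result

**Theorem 3.** *Let $\Phi$ be analytic on $\mathbb R^d$, with $D^2\Phi\le LI$ and $\Phi(u)\to\infty$ as $|u|\to\infty$. Suppose that it has finitely many critical points, all nondegenerate, and that (R1) or (R2) holds with $h$ in place of $h_p$. Then both algorithms converge from every initial point. Consider the following statements.*

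*(i) $\pi_{\rm m}=\pi_\eta$ on $\mathbb R^d$.*

*(ii) Every critical point is straight.*

*(iii) For every critical point $p$, the basin $\pi_0^{-1}(p)$ has convex closure.*

*Then (i) implies (ii), and (ii) is equivalent to (iii). When these hold, the closures in (iii) are polyhedra. In regime (R2) all three statements are equivalent.*

Some restriction is needed for the last assertion. In one dimension (ii) always holds, but an underdamped method can pass over a barrier.

Statement (i) concerns every initial point, but its failure is often visible under random initialization. Suppose that $p$ has one negative eigenvalue and that each algorithm sends the two sides of its local basin to two different minimizers. If $p$ is not straight, some point lies on the local basin of (1) and off that of (2). A small ball around it is sent to one minimizer by (2) and is split between two by (1). The algorithms then disagree on an open set.

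### 3.2 Illustration

Consider the Gaussian mixture loss $\Phi(u)=-\log\sum_ie^{-|u-\mu_i|^2/2}$ in the plane, for which $L=1$, and assume that its critical points are nondegenerate. With two centers the loss is separable in suitable orthogonal coordinates, so (ii) holds.

Now take three non-collinear centers. Given a line, choose coordinates in which it is $\{(s,0)\}$, and write $\mu_i=(s_i,t_i)$. The line is invariant exactly when
$$\sum_it_ie^{-t_i^2/2}e^{-(s-s_i)^2/2}=0\quad\text{for all }s.$$
Distinct translates of a Gaussian are linearly independent. So, after relabeling, $s_1=s_2$, $t_3=0$ and $t_1e^{-t_1^2/2}+t_2e^{-t_2^2/2}=0$. The line must be an altitude of the triangle and satisfy one further equation. For a generic triangle no saddle is straight, and (i) fails whenever there is more than one minimizer.

## 4. Manifolds of Minimizers

Overparameterized models have continua of minimizers. Here agreement of the two algorithms turns out to be a classical condition from submanifold geometry. The proofs are in Appendix C.

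### 4.1 Main Result

Let $M\subset\mathbb R^d$ be a submanifold, and let $A_\xi$ be its shape operator in the normal direction $\xi$. It has *constant principal curvatures* if the eigenvalues of $A_{\xi(t)}$ are constant for every parallel normal field $\xi(t)$ along a curve. It is *isoparametric* if, in addition, its normal bundle is flat.

A parallel normal field $\zeta$ on an isoparametric submanifold defines a parallel manifold $\{x+\zeta(x)\}$. Those of lower dimension are its *focal manifolds*.

**Theorem 4.** *Let $\Phi$ be analytic on $\mathbb R^d$. Let $M$ be a connected embedded manifold of critical points, at each of which $0\le D^2\Phi(p)\le LI$ and $\ker D^2\Phi(p)=T_pM$. Suppose that one of (R1)–(R3) holds, the countable set in (R3) now depending on $\Phi$ and $M$. Then both algorithms converge on a connected neighborhood $U$ of $M$, and exactly one of the following holds.*

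*(a) $\pi_{\rm m}(u_0)\ne\pi_\eta(u_0)$ for almost every $u_0\in U$.*

*(b) $\pi_{\rm m}=\pi_\eta$ on $U$, and near $M$ both are the nearest point projection. The spectrum of $D^2\Phi$ is constant on $M$, and $M$ has constant principal curvatures.*

*A compact connected submanifold occurs in case (b), for some loss and parameters, if and only if it is an isoparametric submanifold or a focal manifold of one. The loss can then be taken to be a polynomial.*

The next result gives the direction of the discrepancy. Let $P_n(q)$ be the solution of (2) for $f(u)=-qu$ and $u_0=1$. Define $\omega$, up to a constant, by
$$2\omega'(q)=h\bar\lambda\sum_{n\ge0}P_n(q)^2-\frac1{q(2-\eta q)}.\tag{4}$$
Set $\mathcal S(p)=\sum_i\omega(q_i)$, where the $q_i$ are the positive eigenvalues of $D^2\Phi(p)$.

**Theorem 5.** *In the setting of Theorem 4, assume (R1) or (R2). Then $\omega$ is strictly increasing on $(0,L]$. If $p\in M$ and $\xi$ is a bounded random vector with mean zero and identity covariance, then*
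$$\mathbb E\big[\pi_{\rm m}(p+\varepsilon\xi)-\pi_\eta(p+\varepsilon\xi)\big]=-\varepsilon^2\nabla_M\mathcal S(p)+O(\varepsilon^3).$$

### 4.2 Illustration

Least squares falls under (b), with $M$ affine. So does $\|W^\top W-I\|_F^2$. Its minimizers form a Stiefel manifold, whose normal space $\{W_0S:S=S^\top\}$ at $W_0$ is invariant. Agreement need not come from a symmetry. The isoparametric hypersurfaces of spheres constructed by Ferus et al. (1981) also occur, and most of them are not orbits of any group of isometries.

For HB we have $\sum_nP_n(q)z^n=(1-\lambda z)/(1-(1+\lambda-hq)z+\lambda z^2)$, and Parseval's identity gives
$$h\bar\lambda\sum_nP_n(q)^2=\frac1{2q}+\frac{h(1+\lambda)^2}{2(1-\lambda)^2(2+2\lambda-hq)}.$$
Relative to the gradient flow, therefore,
$$\mathcal S=-\frac14\Big(\frac{1+\lambda}{1-\lambda}\Big)^2\log\det\Big(I-\frac{h\,D^2\Phi}{2(1+\lambda)}\Big).$$
A logarithmic regularizer of this form was found by Damian et al. (2021) for a different mechanism, label noise.

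## 5. Deep Learning Example

Let $\mathcal N(u)$ be the vector of predictions of a network with analytic activations, and let $\Phi=\frac12|\mathcal N(u)-Y|^2$. Let $M$ be a connected, relatively open set of interpolators on which the tangent kernel $D\mathcal N\,D\mathcal N^\top$ has spectrum in $(0,L]$. Theorem 4 applies, and the eigenvalues of this kernel are the positive eigenvalues of the Hessian. Hence, if two points of $M$ have kernels with different spectra, momentum changes the trained weights for almost every initialization near $M$.

For the smallest two-layer network, $\Phi=\frac12(u_1u_2-1)^2$, the kernel is $u_1^2+u_2^2$. Theorem 5 then says that momentum moves the solution towards the balanced weights $u_1=u_2$. This agrees with the continuous time result of Papazov et al. (2024).

## 6. Conclusion

The observation of Rumelhart et al. is exact only for very rigid losses. Isolated minimizers must have polyhedral basins, and compact manifolds of minimizers must be isoparametric or focal. We have not treated mini-batching. Nor have we determined whether Theorem 2 actually fails at the learning rates excluded in (R3). Regimes (R1) and (R2) have no such exclusions.

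## Appendix A

**Proof of Theorem 2.** *Step 1: linearization.* Set $v_n=u_n-u_{n-1}$ and $w_n=u_n+av_n$. Then (2) is the iteration, started at $(u_0,0)$, of the map
$$F(w,v)=\big(w+bv+(1+a)hf(w),\ \lambda v+hf(w)\big).\tag{5}$$
Take $p=0$ and write $E=E_p$. Use orthonormal eigenvectors of $D^2\Phi(0)$ as coordinates, with eigenvalues $q_i>0$ on $E$ and $-\nu_j\le0$ on $E^\perp$. In a direction with eigenvalue $q$, the linearization of $F$ is
$$K(q)=\begin{pmatrix}1-(1+a)hq&b\\-hq&\lambda\end{pmatrix},$$
and $P_n(q)$ is the upper left entry of $K(q)^n$. Its characteristic polynomial is
$$(r-\lambda)\big(r-1+\tau(r)q\big),\qquad\tau(r):=h\Big(1+a+\frac b{r-\lambda}\Big).\tag{6}$$
For $r\ge1$ we have $h<\tau(r)\le\tau(1)=h\bar\lambda$. At $r=0,\lambda,1,-1$ the polynomial (6) takes the values
$$\lambda-ahq,\qquad bhq,\qquad hq,\qquad2(1+\lambda)-(1+2a)hq.$$
The last is positive for $q\le L$ in all three regimes; in (R1) and (R2) this uses $b>0$. So for $0<q\le L$ both roots lie in the open unit disc.

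For $q=-\nu_j$ there is one root in $(0,\lambda]$ and one root $r_j\ge1$. Put $\tau_j=\tau(r_j)$. Then $r_j=1+\tau_j\nu_j$ and $\tau_j\ge h_p$. The left eigenvector for $r_j$ is
$$\ell_j(w,v)=w^{(j)}+\frac b{r_j-\lambda}v^{(j)}.$$

We use the strong stable manifold theorem, which does not require invertibility (Hirsch et al., 1977, Section 5). It states that the points near a fixed point of a $C^\infty$ map whose orbits stay near it and converge exponentially form a locally invariant $C^\infty$ manifold. This manifold is tangent to the spectral subspace of the open unit disc.

Write this manifold as $\{\Theta=0\}$, where $\Theta$ takes values in $E^\perp$ and $D\Theta(0)=(\ell_j)_j$. By invariance and Hadamard's lemma,
$$\Theta\circ F=\mathcal R\,\Theta,\qquad\mathcal R(0)=R:=\operatorname{diag}(r_j),$$
for a smooth matrix function $\mathcal R$. The local basin $\{u:\Theta(u,0)=0\}$ is the graph of a function $\gamma_{\rm m}:E\to E^\perp$. For $x\in E$ we have $\Theta(x,0)=-(I+O(|x|))\gamma_{\rm m}(x)$.

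*Step 2: a formula for the local basins.* For $x\in E$, let $\phi(x)$ be the component of $f(x)$ in $E^\perp$. Then $\phi=O(|x|^2)$, and $p$ is straight exactly when $\phi$ vanishes near $0$.

Let $\zeta_n=(x_n,v_n)$ be the orbit of (5) for the restricted loss $\Phi|_E$, started at $(x,0)$. For small $x$ it satisfies $|\zeta_n|\le C\rho^n|x|$ with $\rho<1$. Since
$$F(\zeta_n)=\zeta_{n+1}+\big((1+a)h\phi(x_n),\,h\phi(x_n)\big),$$
we have, with $T=\operatorname{diag}(\tau_j)$,
$$\mathcal R(\zeta_n)\Theta(\zeta_n)=\Theta(\zeta_{n+1})+\big(T+O(|x|)\big)\phi(x_n).$$
Because $\|R^{-1}\|\le1$ and $\sum_n|\zeta_n|=O(|x|)$, the product $\mathcal R(\zeta_0)^{-1}\cdots\mathcal R(\zeta_n)^{-1}$ equals $R^{-n-1}+O(|x|)$, uniformly in $n$. Solving the recursion backwards, and using $\Theta(\zeta_n)\to0$, gives
$$-\gamma_{\rm m}(x)=\sum_{n\ge0}TR^{-n-1}\phi(x_n)+O(|x|)\sum_{n\ge0}|\phi(x_n)|.\tag{7}$$

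The same argument applies to (1), whose local basin is a graph $\gamma_\eta$. Let $x'_n$, or $x'(t)$, be its trajectory for $\Phi|_E$, and put $N=\operatorname{diag}(\nu_j)$. Then
$$\begin{aligned}-\gamma_\eta(x)&=\sum_{n\ge0}\eta(I+\eta N)^{-n-1}\phi(x'_n)+O(|x|)\sum_{n\ge0}|\phi(x'_n)|\qquad(\eta>0),\\-\gamma_0(x)&=\int_0^\infty e^{-tN}\phi(x'(t))\,dt+O(|x|)\int_0^\infty|\phi(x'(t))|\,dt.\end{aligned}\tag{8}$$
If $p$ is straight, both graphs are zero. For the converse, assume from now on that $\gamma_{\rm m}=\gamma_\eta$.

*Step 3: the Taylor series of $\phi$ vanishes.* Suppose not, and let $k\ge2$ be its lowest degree. Choose a monomial of degree $k$ that occurs in a component $\phi^{(j)}$ with coefficient $c\ne0$. Let $q_1,\dots,q_k$ be the eigenvalues belonging to its factors, with repetition.

Replace $x$ by $\varepsilon x$ in (7) and (8), divide by $\varepsilon^k$, and let $\varepsilon\to0$. By dominated convergence, the coefficients of this monomial in $-\gamma^{(j)}_{\rm m}$ and $-\gamma^{(j)}_\eta$ are
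$$c\,\tau_j\sum_{n\ge0}r_j^{-n-1}\prod_{i=1}^kP_n(q_i)\qquad\text{and}\qquad\frac c{\nu_j+\Lambda_\eta},\tag{9}$$
where
$$\Lambda_\eta=\frac{1-\prod_i(1-\eta q_i)}\eta=\sum_iq_i\prod_{l<i}(1-\eta q_l).\tag{10}$$
The second expression in (10) also covers $\eta=0$.

In (R1) and (R2) the two numbers in (9) differ, by Lemma 6 below. In general they coincide for only finitely many $\eta$, since $\Lambda_\eta$ is a nonconstant polynomial in $\eta$. The set excluded in (R3) is the union of these finite sets over all $j$ and all monomials. In every regime we have a contradiction. This completes the proof when $\Phi$ is analytic.

*Step 4: smooth losses.* We may now assume (R1) or (R2), with $\eta<\tau_j$ for every $j$. The first paragraph of the proof of Lemma 6 shows that $K(q_i)$ is a strict contraction in the norm $(x^2+bv^2/hq_i)^{1/2}$. Since $v_0=0$, there is $\rho<1$ such that, for small $x$,
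$$|x_n|\le\rho^n|x|,\qquad|x'_n|\le\rho^n|x|,\qquad|x'(t)|\le\rho^t|x|.$$
Subtract (8) from (7). The terms with $n=0$ contribute $\phi(x)$ multiplied by
$$\operatorname{diag}\Big(\frac{\tau_j}{1+\tau_j\nu_j}-\frac\eta{1+\eta\nu_j}\Big)+O(|x|),$$
and this matrix is invertible for small $x$. Hence there are $C,\delta>0$ such that, for $|x|\le\delta$,
$$|\phi(x)|\le C\sum_{n\ge1}|\phi(x_n)|+C\sum_{n\ge1}|\phi(x'_n)|.$$
When $\eta=0$ the last sum is replaced by $\int_0^\infty|\phi(x'(t))|\,dt$.

By Step 3, $m_k=\sup_{0<|x|\le\delta}|\phi(x)|/|x|^k$ is finite for every $k$. The preceding inequality gives
$$m_k\le Cm_k\Big(\frac{2\rho^k}{1-\rho^k}+\frac1{k\log(1/\rho)}\Big).$$
For large $k$ this forces $m_k=0$. ∎

We now prove the inequality used in Step 3. Its second case is a discrete, discounted relative of the bound of Marshall and Proschan (1970) on the mean life of a series system. In the first case the $P_n$ may change sign, and a different argument is needed. The Schur complement step is in the spirit of the resolvent bounds for nonreversible generators of Landim et al. (2004).

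**Lemma 6.** *Let $k\ge2$, $q_1,\dots,q_k\in(0,L]$ and $r\ge1$. Put $\tau=\tau(r)$ and $\nu=(r-1)/\tau$. Suppose either that $h\bar\lambda L<2$ and $\eta\le\tau/2$, or that (3) holds and $\eta\le\tau$. Then*
$$\tau G>\frac1{\nu+\Lambda_\eta},\qquad\text{where }G:=\sum_{n\ge0}r^{-n-1}\prod_{i=1}^kP_n(q_i).$$

**Proof.** *First case.* Rescaling $v$ by $(b/hq_i)^{1/2}$ turns $K(q_i)$ into $J_0S_i$, where
$$J_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_i=\begin{pmatrix}1-(1+a)hq_i&\sqrt{bhq_i}\\\sqrt{bhq_i}&-\lambda\end{pmatrix}.$$
We have $\det(I+S_i)=2(1-\lambda)-hq_i>0$ and $\det(I-S_i)=(1+2a)hq_i>0$. The lower right entries of $I\pm S_i$ are positive, so $\|S_i\|<1$.

Let $S=\bigotimes_iS_i$, $J=J_0^{\otimes k}$ and $e=(1,0)^{\otimes k}$. Since $Je=e$,
$$G=\langle e,(r-JS)^{-1}e\rangle=\langle e,(rJ-S)^{-1}e\rangle.$$
Split $S$ into blocks according to the eigenvalues $\pm1$ of $J$, and put
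$$Z=S_{++}-S_{+-}(r+S_{--})^{-1}S_{-+}.$$
The Schur complements of $rJ-S$ and $r+S$ on the $+$ block are $r-Z$ and $r+Z$. Both are positive definite. Define $\sigma\in(-1,1)$ by $\langle e,(r+S)^{-1}e\rangle=(r+\sigma)^{-1}$. Jensen's inequality gives
$$G\ge\frac1{r-\langle e,Ze\rangle},\qquad\frac1{r+\sigma}\ge\frac1{r+\langle e,Ze\rangle}.$$
The second inequality says that $\langle e,Ze\rangle\ge\sigma$. Therefore
$$G\ge(r-\sigma)^{-1}.\tag{11}$$

To bound $\sigma$, let $X$ be a random variable in $(-1,1)$, and define $\chi(X)\in(0,1)$ by
$$\mathbb E(r+X)^{-1}=(r+1-2\chi(X))^{-1}.$$
We claim that, for independent $X_1$ and $X_2$,
$$1-\chi(X_1X_2)>(1-\chi_1)(1-\chi_2),\qquad\chi_i:=\chi(X_i).\tag{12}$$
Put $t(x)=(1-x)/(r+x)$ and $c=(1+r)/2$, so that $\mathbb E\,t(X)=\chi(X)/(c-\chi(X))$. With $t_i=t(X_i)>0$, direct calculation gives
$$0<t(X_1X_2)=\frac{t_1+t_2-(r-1)t_1t_2}{1+rt_1t_2}\le t_1+t_2-(r-1)t_1t_2.$$
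Take expectations and solve for $\chi(X_1X_2)$. Since $r\le c^2$, we obtain
$$\chi(X_1X_2)\le\frac{\chi_1+\chi_2-2\chi_1\chi_2}{1-rc^{-2}\chi_1\chi_2}\le1-\frac{(1-\chi_1)(1-\chi_2)}{1-\chi_1\chi_2}.$$
This proves (12).

The spectral measure of $S$ at $e$ is the law of $X_1\cdots X_k$, where the $X_i$ are independent and are distributed according to the spectral measures of the $S_i$ at $(1,0)$. Inverting $r+S_i$ shows that $\chi(X_i)=\tau q_i/2$. By (12) and induction,
$$\frac{1+\sigma}2>\prod_i\Big(1-\frac{\tau q_i}2\Big),\qquad\text{that is,}\qquad\frac{1-\sigma}\tau<\Lambda_{\tau/2}.$$
By (10), $\Lambda_\eta$ is nonincreasing on $[0,1/L]$, and $\tau/2<1/L$. Hence $r-\sigma<\tau(\nu+\Lambda_\eta)$, and (11) gives the result.

*Second case.* By Lemma 7 below, $P_n(q)>0$ for $0<q\le L$. Also $P_1<P_0$ and
$$P_{n+1}P_{n-1}-P_n^2=-bhq\,(\lambda-ahq)^{n-1}<0,$$
because $ahq\le a(1-\lambda)<\lambda$. So the ratios $\rho^i_n=P_{n+1}(q_i)/P_n(q_i)$ lie in $(0,1)$ and decrease strictly in $n$.

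Let $\mu$ and $\mu_i$ be the probability measures on $n\ge0$ proportional to $r^{-n}\prod_lP_n(q_l)$ and $r^{-n}P_n(q_i)$. Shifting the summation index, and using (6) for the second identity, gives
$$\mathbb E_\mu\prod_i\rho^i=r-\frac1G,\qquad\mathbb E_{\mu_i}\rho^i=1-\tau q_i.$$
The density $d\mu/d\mu_i$ is decreasing. Two applications of Chebyshev's association inequality give
$$r-\frac1G>\prod_i\mathbb E_\mu\rho^i\ge\prod_i\mathbb E_{\mu_i}\rho^i=1-\tau\Lambda_\tau.$$
Thus $1/G<\tau(\nu+\Lambda_\tau)\le\tau(\nu+\Lambda_\eta)$. ∎

**Lemma 7.** *Assume (3). There is $\kappa\in(0,(1-\lambda)/b)$ with the following property. Let $H_n\le LI$ be symmetric matrices, and let*
$$y_{n+1}=(I-(1+a)hH_n)y_n+bz_n,\qquad z_{n+1}=\lambda z_n-hH_ny_n,$$
*with $y_0\ne0$ and $z_0=0$. Then $\langle y_n,\kappa y_n+z_n\rangle>0$ for all $n$. In the scalar case, every $y_n$ has the sign of $y_0$.*

**Proof.** Increase $L$ until (3) is an equality. Set
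$$\kappa=\sqrt{hL/b},\qquad\rho=\lambda+b\kappa,\qquad\beta=1+(1+a)\kappa.$$
Then $b\kappa<1-\lambda$. With $c_n=\kappa y_n+z_n$ and $g_n=h(LI-H_n)y_n$, the recursion becomes
$$y_{n+1}=\rho y_n+bc_n+(1+a)g_n,\qquad c_{n+1}=\rho c_n+\beta g_n.$$
In the scalar case $y_n$ and $c_n$ therefore keep the sign of $y_0$.

In general, eliminating $g_n$ gives $y_{n+1}=\rho y_n+\big((1+a)c_{n+1}-ac_n\big)/\beta$. Hence $V_n=\langle y_n,c_n\rangle-\frac{1+a}{2\beta}|c_n|^2$ satisfies
$$V_{n+1}-\rho^2V_n=\rho\beta\langle y_n,g_n\rangle+\frac1\beta\Big(\frac{1+a}2\big(|c_{n+1}|^2+\rho^2|c_n|^2\big)-a\langle c_n,c_{n+1}\rangle\Big).$$
The right side is nonnegative, because $H_n\le LI$ and $(1+a)\rho>(1+a)\lambda>a$. Finally $V_0\ge\kappa|y_0|^2/2>0$, so $\langle y_n,c_n\rangle\ge V_n>0$. ∎

## Appendix B

**Proof of Theorem 3.** *Convergence.* Put $\Delta_n=w_{n+1}-w_n$. By (5),
$$(1+a)hf(w_n)=\Delta_n-bv_n,\qquad(1+a)v_{n+1}=av_n+\Delta_n.$$
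The second identity, convexity of $|\cdot|^2$ and $v_0=0$ give $\sum_{n<N}|v_n|^2\le\sum_{n<N}|\Delta_n|^2$. Since $1-b=(1+a)(1-\lambda)$, the first identity then gives
$$h\sum_{n<N}\langle f(w_n),\Delta_n\rangle\ge(1-\lambda)\sum_{n<N}|\Delta_n|^2.$$
By Taylor's theorem,
$$\Phi(w_N)+\Big(\frac{1-\lambda}h-\frac L2\Big)\sum_{n<N}|\Delta_n|^2\le\Phi(u_0),\tag{13}$$
and the coefficient in brackets is positive. So $w_n$ is bounded, and $\Delta_n$, $v_n$ and $f(w_n)$ tend to zero. As there are finitely many critical points, the orbit converges to one of them, say $p$.

By (13), $|\Delta_n|$, $|v_n|$ and $|f(w_n)|$ are all at most $C(\Phi(u_0)-\Phi(p))^{1/2}$. If $u_0$ is close enough to $p$, the orbit therefore cannot cross a given small shell around $p$, on which $|f|$ is bounded below. Since the fixed point is hyperbolic, the basin of $p$ coincides near $p$ with the local basin.

The same conclusions hold for (1). For $\eta>0$, take $\lambda=a=b=0$ and $h=\eta$ above. For the flow, crossing the shell lowers $\Phi$ by a fixed amount.

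*(i) implies (ii).* Equal basins give equal local basins, and Theorem 2 applies.

*(iii) implies (ii).* In a small ball around $p$, the closure of the basin is the local basin. A convex manifold is open in its affine tangent space, here $p+E_p$. Since the local basin is invariant under the flow, $p$ is straight.

*(ii) implies (iii).* By analyticity, each $\mathcal A_p=p+E_p$ is invariant. By uniqueness of trajectories, it contains $\pi_0^{-1}(p)$.

The restriction of $\Phi$ to any invariant affine subspace $\mathcal A$ inherits the hypotheses of the theorem, and also (ii). Indeed its critical points are those of $\Phi$ in $\mathcal A$, the Hessian at such a point preserves the direction space of $\mathcal A$, and $\mathcal A_p$ is replaced by $\mathcal A_p\cap\mathcal A$.

Those $\mathcal A_p$ that are hyperplanes cut $\mathbb R^d$ into open chambers, which the flow cannot leave. Remove from a chamber the $\mathcal A_p$ of codimension at least two. What remains is connected, and it is covered by the disjoint open basins of the local minimizers. So it lies in one of them. Consequently *each closed chamber contains exactly one local minimizer*, and that minimizer attracts a dense subset of the chamber.

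The closure of the basin of a minimizer $m$ is thus the union of the closed chambers containing $m$. This union is the intersection of the closed half-spaces on the side of $m$, taken over those hyperplanes that miss $m$. It is a convex polyhedron. For any other critical point $p$, apply this argument to $\Phi|_{\mathcal A_p}$, of which $p$ is a local minimizer.

*(ii) implies (i) in regime (R2).* Fix $u_0$. Both algorithms stay in the smallest invariant affine subspace containing $u_0$, so we may assume that this subspace is $\mathbb R^d$. Then $u_0\notin\mathcal A_p$ whenever $p$ is not a local minimizer.

For such a $p$, let $y_n$ and $z_n$ be the components of $w_n-p$ and $v_n$ in $E_p^\perp$. The component of $f$ in $E_p^\perp$ vanishes on $\mathcal A_p$. At $w_n$ it therefore equals $-H_ny_n$, where $H_n\le LI$ is an average of compressions of $D^2\Phi$. So Lemma 7 applies. In particular, if $\mathcal A_p$ is a hyperplane, then $w_n$ never crosses it.

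Suppose that $w_n\to p$. Then the function $\Theta$ of Appendix A vanishes on the orbit for large $n$. It also vanishes on $\mathcal A_p\times E_p$ near $(p,0)$. Hence
$$y_n^{(j)}+\frac b{r_j-\lambda}z_n^{(j)}=o(|y_n|+|z_n|).$$
Since $(r_j-\lambda)/b>\kappa$, this gives $\langle y_n,\kappa y_n+z_n\rangle\le0$ for large $n$, contrary to Lemma 7.

Thus $\pi_{\rm m}(u_0)$ is the unique local minimizer in the closed chamber of $u_0$. The same is true of $\pi_\eta(u_0)$. For $\eta=0$ this was shown above. For $\eta>0$ it follows from $y_{n+1}=(I-\eta H_n)y_n$, in which $I-\eta H_n$ is positive definite. ∎

## Appendix C

We use two results from submanifold geometry.

- **(G1)** A complete connected submanifold of $\mathbb R^d$ has constant principal curvatures if and only if it is isoparametric or is a focal manifold of an isoparametric submanifold (Heintze et al., 1991).
- **(G2)** A complete isoparametric submanifold is the product of a compact one and a Euclidean space. Let $M_0$ be a compact one that lies in no hyperplane, and call its affine normal spaces *sections*. Its parallel manifolds partition $\mathbb R^d$, and each meets a fixed section $\Sigma$ in one orbit of a finite reflection group. Every polynomial on $\Sigma$ invariant under this group extends to a polynomial on $\mathbb R^d$ that is constant on the parallel manifolds. The affine normal space of a parallel manifold at $p$ is a union of sections through $p$ (Terng, 1985; Palais and Terng, 1988, Chapter 6).

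**Proof of Theorem 4.** *The dichotomy.* Near $p\in M$, the manifold $M$ is the zero set of the component of $f$ in $E_p$, so it is analytic. The set $M\times\{0\}$ consists of fixed points of (5). By (6), the transverse eigenvalues lie in the open unit disc. In suitable analytic coordinates, $F$ therefore has the form
$$(s,z)\mapsto\big(s+O(|z|),\ \Xi(s,z)z\big),\qquad\|\Xi\|\le\rho<1.$$
This form persists on a complex neighborhood, so the iterates converge uniformly and exponentially on a smaller one. Hence $\pi_{\rm m}$ is analytic on a ball around $p$, and the local basin is the germ of $\pi_{\rm m}^{-1}(p)$. The same holds for $\pi_\eta$, using the time-one map if $\eta=0$. Let $U$ be the union of these balls.

If (a) fails, then $\pi_{\rm m}=\pi_\eta$ on $U$ by analyticity. Apply Theorem 2 at the points of a fixed countable dense subset of $M$; in (R3) we exclude the union of their exceptional sets. Analyticity in $\xi$ and continuity in $p$ give
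$$\nabla\Phi(p+\xi)\in E_p\qquad\text{for all }p\in M,\ \xi\in E_p.\tag{14}$$
Since $E_p$ is the normal space of $M$, both limit maps are the nearest point projection near $M$.

*Constant spectrum.* Let $p(t)$ be a smooth curve in $M$, let $E=E_{p(0)}$, and let $U_t:E\to E_{p(t)}$ be normal parallel transport. The velocity of $p(t)+U_t\xi$ is $(I-A_{U_t\xi})\dot p$, which lies in $T_{p(t)}M$. By (14), the function
$$\psi(\xi):=\Phi(p(t)+U_t\xi)$$
does not depend on $t$. Hence the spectrum of $D^2\Phi$ is constant on $M$.

*Constant principal curvatures.* By (14) again, $\nabla\Phi(p(t)+U_t\xi)=U_t\nabla\psi(\xi)$. Differentiating in $t$ gives, for all $p\in M$, $\xi\in E_p$ and $v\in T_pM$,
$$D^2\Phi(p+\xi)(v-A_\xi v)=-A_{\nabla\Phi(p+\xi)}v.$$
So $A_\xi v=v$ implies $A_{\nabla\Phi(p+\xi)}v=0$. It follows that, for $v\ne0$, each nonempty set
$$\{\xi\in E:A_{U_t\xi}v=v\}$$
is an affine subspace of $E$ that misses the origin and to which $\nabla\psi$ is tangent. By Lemma 8 below, all these subspaces lie in the zero set of one nonzero analytic function $m$, independent of $t$ and $v$.

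Fix $\xi$ with $m(\xi)\ne0$. If $k\ne0$ is an eigenvalue of $A_{U_t\xi}$, then $m(\xi/k)=0$. The analytic function $s\mapsto m(s\xi)$ has only countably many zeros. So the ordered eigenvalues of $A_{U_t\xi}$ are continuous functions of $t$ with countable range, and hence are constant. Such $\xi$ are dense in $E$, so the same holds for every $\xi$. This proves (b).

*Classification.* Necessity follows from (G1). For sufficiency, let $M$ be a parallel manifold of a compact isoparametric $M_0$, possibly $M_0$ itself. We may assume that $M_0$ lies in no hyperplane. Otherwise we work in its affine hull, and add the squared distance to that hull to the loss.

Use (G2) to extend the invariant polynomial $\prod_{p\in M\cap\Sigma}|\xi-p|^2$ from $\Sigma$ to a polynomial $\Phi\ge0$ on $\mathbb R^d$. Its zero set is $M$.

For a parallel normal field $\zeta$ on $M_0$, the function $\Phi(x+\zeta(x))$ is constant. So $\nabla\Phi(x+\zeta(x))$ is orthogonal to $(I-A_\zeta)T_xM_0$, which equals $T_xM_0$ for a dense set of $\zeta$. Thus every section is invariant, and (14) follows from the last statement of (G2).

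On each section, $\Phi$ is an isometric copy of $\Phi|_\Sigma$, whose zeros are nondegenerate. So $D^2\Phi$ is positive definite on the normal spaces of $M$. For small $h$ and $\eta\le h/2$, regime (R1) holds, and (14) places us in case (b). ∎

**Lemma 8.** *Let $\psi$ be analytic on a Euclidean space $E$, with a nondegenerate local minimum at $0$. There is a nonzero analytic function $m$ that vanishes on every affine subspace that misses $0$ and to which $\nabla\psi$ is tangent.*

**Proof.** Put $V_1=-\nabla\psi$ and $V_{j+1}=DV_j\,V_1$. These are the successive time derivatives along the gradient flow. Let $s$ be the largest dimension of $\mathcal V(\xi)=\operatorname{span}\{V_j(\xi):j\ge1\}$. Let $m$ be an $s\times s$ minor of these vectors that is not identically zero, with columns taken from $V_{j_1},\dots,V_{j_s}$.

For small $\xi$, the trajectory from $\xi$ is analytic in time, so it stays in $\xi+\mathcal V(\xi)$. It converges to $0$, so $\xi\in\mathcal V(\xi)$. Hence $\xi\wedge V_{j_1}(\xi)\wedge\dots\wedge V_{j_s}(\xi)$ vanishes near $0$, and therefore on all of $E$. Thus $\xi\in\mathcal V(\xi)$ whenever $m(\xi)\ne0$.

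If $\nabla\psi$ is tangent to an affine subspace through such a $\xi$, that subspace contains $\xi+\mathcal V(\xi)$, and so it contains $0$. ∎

**Proof of Theorem 5.** Lemma 6, with $k=2$, $q_1=q_2=q$ and $r=1$, gives $\omega'(q)>0$.

On $M$, both limit maps are the identity, and both have as derivative the orthogonal projection $\Pi$ onto the tangent space. So $\pi_{\rm m}-\pi_\eta$ vanishes on $M$ together with its first derivative. Its quadratic Taylor term at $p$ therefore depends only on the normal component $x\in E_p$.

For either algorithm, $\pi(p+x+\gamma(x))=p$, and so $\pi(p+x)=p-\gamma(x)+O(|x|^3)$. The quadratic part of $\phi$ is $-\frac12\Pi D^3\Phi(p)[x,x]$, and that of $-\gamma$ is given by (9) with $k=2$ and $\nu_j=0$. Let $e_i$ be orthonormal eigenvectors in $E_p$. On taking expectations the mixed monomials drop out, and (4) leaves
$$-\varepsilon^2\sum_i\omega'(q_i)\,\Pi D^3\Phi(p)[e_i,e_i]+O(\varepsilon^3).$$
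By the formula for the derivative of a spectral function, the sum equals $\nabla_M\mathcal S(p)$. ∎
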